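# The Value of Conditional Coverage: Sharp Bounds from the Credibility Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reported sets may cover the true state with probability $1-\alpha$ at every feature, or only on average. We ask what the stronger guarantee is worth to a minimax decision maker with losses in $[0,1]$. If she does not know the frequencies of the states, it is worth at most $\alpha(1-\alpha)$. If she knows the state and feature frequencies, it can be worth half the range of her loss even as $\alpha\to0$. We determine its largest value exactly, as a function of $\alpha$ and the *credibility ceiling* of Erol and Vohra. We then study coverage within $k$ groups. Groups chosen for the decision problem recover all but $O(1/k)$ of the value, whatever the number of states and features, and we identify the asymptotically sharp constant. If the groups are chosen before the loss is known, or if the claimed level equals the ceiling, no fixed number of groups improves on marginal coverage in the worst case.

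**Keywords:** conditional coverage, conformal prediction, ambiguity sets, value of information, robust decision making

**JEL Codes:** D81; C44; C61.

## 1 Introduction

Conditional coverage is expensive to supply, so it is useful to know what a decision maker would pay for it. Suppose she observes a feature $f$ and must act before learning a state $i$. An analyst reports a set of states $C_f$ for each feature. A *conditional* guarantee says that $\Pr(i\in C_f\mid f)\ge1-\alpha$ for every $f$. A *marginal* guarantee, the kind that conformal prediction supplies, says only that $\Pr(i\in C_f)\ge 1-\alpha$. The *value of conditional coverage* is the fall in her minimax expected loss when the second guarantee is upgraded to the first, with the sets and the level held fixed.

One expects this value to be small. The two guarantees differ only in where an event of probability $\alpha$ may be placed, so with losses in $[0,1]$ the difference should cost at most $\alpha$. That argument is correct when the guarantee is all she knows.

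It fails for the decision maker of Erol and Vohra [2026], who also knows the marginal distributions of states and of features. For her, probability cannot be moved at one feature without an offsetting move at another. A small amount of miscoverage, suitably placed, can permit a rearrangement of nearly the whole joint distribution.

Our first question is how large this effect can be. The answer is governed by the credibility ceiling $\kappa$, the highest conditional level that the marginals do not refute. Erol and Vohra introduce $\kappa$ to test whether a report is coherent. We show that it also prices the guarantee. The supremum of the value of conditional coverage, over all problems with ceiling $\kappa$, is

$$
\alpha\sum_{j\ge1}\bigl(1-\alpha(1+\kappa+\dots+\kappa^{j-1})\bigr)_+ .
$$

The first term is the bound for a decision maker who does not know the state marginal. At the 90% level that term is $0.09$, whereas the full sum runs from $0.45$ when $\kappa=1$ to $0.9$ when $\kappa=0.9$. We also find the exact frontier of possible pairs of minimax losses.

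Our second question is how much of this value can be had from coverage within $k$ groups of features. Let $s=(\kappa-1+\alpha)/\alpha\in[0,1]$ measure the room between the claimed level and the ceiling. If $s>0$, a partition built from the shadow prices of the decision problem leaves a gap of at most $(2+\alpha)/(s(k-1))$, and the constant $2/s$ is asymptotically sharp. Both the room and the knowledge of the loss are needed. Without either one, the worst case with $k$ groups equals the worst case with a single group.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 answers the first question. Sections 5 and 6 answer the second. The longer proofs are in the appendices.

## 2 Related Literature

### Decisions from coverage guarantees

The model, the ceiling and the decision rule are due to Erol and Vohra [2026]. Their Section 6.2 gives an example, with neither marginal fixed, in which marginal coverage costs at least $1/16$ more than conditional coverage at $\alpha=1/4$. They also observe that the state marginal links the features. They do not bound the difference between the two guarantees.

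Wang and Dobriban [2026] derive the minimax expected-loss rule under conditional coverage, without fixed marginals. They apply it to sets with marginal coverage and support that step empirically. Our results show that the analogous substitution can be costly once the marginals are used. Kiyani et al. [2025a] study marginal coverage for a decision maker with a quantile objective. Andrews and Chen [2025] control risk by mixing a recommended action with a default. The rule behind our upper bound is also a mixture of this kind, although its default is derived from the problem and need not have constant loss.

### Group-conditional coverage and calibration

Informative conditional coverage is impossible without assumptions when features are continuous [Vovk, 2012, Lei and Wasserman, 2014, Barber et al., 2021]; see Tibshirani et al. [2026] for a recent treatment. Coverage on a given finite collection of groups is attainable [Jung et al., 2023, Gibbs et al., 2025]. We ask which groups a decision maker should request, and how many.

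The nearest result concerns probability forecasts. Kiyani et al. [2025b], building on Zhao et al. [2021], show that calibration on one region per action gives the same minimax rule as full calibration. For coverage with known marginals, no fixed number of groups closes the gap in all problems. We determine the rate at which it closes, and our bound does not involve the number of actions.

### Error bounds and matchings

Hoffman [1952] bounds the distance to a polyhedron by the violation of its constraints, with a constant that depends on the constraint matrix. Our constants depend only on $\alpha$ and $\kappa$. That slack in Hall's condition keeps augmenting paths short is a familiar idea in matching [Motwani, 1994, Bernstein et al., 2019], and Lemma A.1 contains a dual version of it. The square-root spacing in Appendix C adapts the companding idea of quantization theory [Panter and Dite, 1951]. Section 6 uses the standard fact that an event is nearly uncorrelated with most of many independent coordinates, as in Al-Najjar and Smorodinsky [2000].

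## 3 Model

Let $S$ and $F$ be finite sets of states and features. A *report* consists of a distribution $\pi$ on $S$, a strictly positive distribution $p$ on $F$, and sets $C_f\subseteq S$. A *problem* is a report together with a finite action set $A$ and a loss $L:S\times A\to[0,1]$. Fix $\alpha\in(0,1)$.

Let $\Pi$ be the set of distributions $x$ on $S\times F$ with marginals $\pi$ and $p$. The miscoverage of $x$ at $f$ is $m_f=\sum_{i\notin C_f}x(i,f)$, and $m(T)=\sum_{f\in T}m_f$. A collection $\mathcal G$ of subsets of $F$, called *groups*, determines the ambiguity set

$$
\mathcal X_{\mathcal G}=\{x\in\Pi:\ m(G)\le\alpha p(G)\ \text{ for all }G\in\mathcal G\}.
$$

A rule $q$ chooses action $a$ at $f$ with probability $q_{fa}$. Its expected loss and the minimax loss are

$$
W(x,q)=\sum_{i,f,a}x(i,f)\,q_{fa}L(i,a),\qquad V_{\mathcal G}=\min_q\max_{x\in\mathcal X_{\mathcal G}}W(x,q).
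$$

Singleton groups give conditional coverage, for which we write $\mathcal X$ and $V$. This is the problem of the *rationalizable-as-if* decision maker of Erol and Vohra. The single group $F$ gives marginal coverage, for which we write $\mathcal X_{\rm mar}$ and $V_{\rm mar}$. For every partition $\mathcal G$ we have $V\le V_{\mathcal G}\le V_{\rm mar}$.

The credibility ceiling is

$$
\kappa=\min_{\emptyset\ne T\subseteq F}\frac{\pi(\bigcup_{f\in T}C_f)}{p(T)}\le1 .
$$

By Corollary 4.2 of Erol and Vohra [2026], $\mathcal X\neq\emptyset$ if and only if $\kappa\ge1-\alpha$. We assume this throughout. Write

$$
\sigma=\kappa-(1-\alpha),\qquad s=\sigma/\alpha,\qquad [j]=1+\kappa+\dots+\kappa^{j-1},\qquad [0]=0 .
$$

Since $\kappa^j=1-(1-\kappa)[j]$ and $1-\kappa+\sigma=\alpha$,

$$
\kappa^j-\sigma[j]=1-\alpha[j]. \tag{1}
$$

The following elementary bound is our benchmark.

**Proposition 3.1** *If the state marginal is dropped from both ambiguity sets, the value of conditional coverage is at most $\alpha(1-\alpha)$. The same holds if both marginals are dropped.*

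*Proof.* Let $x$ satisfy marginal coverage, let $p$ be its feature marginal, and let $T=\{f:m_f>\alpha p_f\}$. At each $f\in T$, move mass $m_f-\alpha p_f$ from outside $C_f$ into $C_f$, which is non-empty because $\kappa>0$. The result satisfies conditional coverage. The mass moved is $m(T)-\alpha p(T)\le(1-\alpha)m(T)\le\alpha(1-\alpha)$, and this bounds the change in the loss of any rule. ■

## 4 Marginal versus Conditional Coverage

**THEOREM 4.1** *The supremum of $V_{\rm mar}-V$ over all problems with ceiling $\kappa$ is*

$$
\Gamma(\alpha,\kappa)=\alpha\sum_{j\ge1}(1-\alpha[j])_+ .
$$

*Note:* $\Gamma$ is non-increasing in $\kappa$. It equals $1-\alpha$ at $\kappa=1-\alpha$. It equals $(1-\alpha)/2$ at $\kappa=1$ when $1/\alpha$ is an integer. The points $r_j=\alpha[j]$ satisfy $r_j-r_{j-1}=\alpha(1-(1-s)r_{j-1})$, so as $\alpha\to0$ with $s\in(0,1)$ fixed,

$$
\Gamma\to\int_0^1\frac{1-r}{1-(1-s)r}\,dr=\frac{1-s+s\ln s}{(1-s)^2}.
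$$

This limit falls from $1$ to $1/2$ as $s$ rises from $0$ to $1$.

The proof uses two propositions. The first, proved in Appendix A, produces a rule whose loss is controlled by total miscoverage alone.

**Proposition 4.1** *For $\gamma\in(0,1]$ let $H_\gamma=\sum_{j\ge1}(\gamma\kappa^j-\sigma[j])_+$. In every problem with ceiling $\kappa$ there is a rule $q'$ such that*

$$
\gamma W(x,q')\le V+H_\gamma\, m(F)\qquad\text{for all }x\in\Pi .
$$

The second, proved in Appendix B, supplies all our lower bounds. Take integers $n,M\ge1$ and numbers $0=P_0<P_1<\dots<P_{n+1}=1$, and put $\beta_j=P_j-P_{j-1}$. The associated *ladder* is the following problem.

1. Features are pairs $(j,l)$ with $1\le j\le n+1$ and $1\le l\le M$, and $p_{(j,l)}=\beta_j/M$. We call $j$ the *rung* and write $F_j$ for the first $j$ rungs.
2. The states are $S=F\cup\{0\}$, with $\pi_f=\kappa p_f$ for $f\in F$ and $\pi_0=1-\kappa$.
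3. For $f$ on rung $j$, $C_f=\{f\}\cup F_{j-1}$.
4. The decision maker guesses the state. That is, $A=F$, and $L(i,a)=1$ if $i\in F_n$ and $a\ne i$. All other losses are zero.

The ceiling of a ladder is $\kappa$. Every ratio in its definition is at least $\kappa$ because $f\in C_f$, and $T=F$ gives equality.

**Proposition 4.2** *In a ladder, $V\le\sigma\sum_{j=1}^nP_j$. For every partition $\mathcal G$ of $F$,*

$$
V_{\mathcal G}\ge\sum_{j=1}^n\min\{\kappa\beta_j,\ \sigma P_j+E_j\}-\frac{n+1}{M},
$$

*where $E_j=\sum_{G\in\mathcal G}E_{Gj}$ and $E_{Gj}=\min\{(1-\alpha)p(G\cap F_j),\ \alpha p(G\setminus F_j)\}$.*

*Proof of Theorem 4.1.* By (1), $\alpha H_1=\Gamma$. Hence Proposition 4.1 with $\gamma=1$ gives the upper bound.

For the lower bound, take a ladder with $P_1\le\alpha$ and $P_j=\alpha+\kappa P_{j-1}$ for $2\le j\le n$. For the single group $F$ we have $\sigma P_j+E_j=\min\{\alpha,P_j\}-(1-\kappa)P_j$, which equals $\kappa\beta_j$ for each $j\le n$. Thus

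$$
\kappa P_n-\frac{n+1}{M}\le V_{\rm mar}\le\kappa P_n,\qquad V\le\sigma\sum_{j=1}^nP_j . \tag{2}
$$

The middle inequality holds because only states in $F_n$ carry loss. For any $n$ with $\alpha[n]<1$ we may take $P_j=\alpha[j]$ for $j\le n$. As $M\to\infty$, the resulting lower bound on $V_{\rm mar}-V$ tends to $\alpha\sum_{j\le n}(\kappa^j-\sigma[j])$. By (1), the supremum of this over such $n$ is $\Gamma$. ■

The same propositions show how small $V$ can be for each value of $V_{\rm mar}$. Suppose $\sigma>0$, so that there is a largest $N$ with $\alpha[N]<1$. Put

$$
v_n=\alpha\kappa[n],\qquad c_n=\alpha\sigma\sum_{j=1}^n[j].
$$

Let $\Phi$ be the piecewise linear function through $(v_n,c_n)$ for $n=0,\dots,N$, continued with slope one on $[v_N,1]$.

**THEOREM 4.2** *Let $\sigma>0$. Every problem with ceiling $\kappa$ satisfies $V\ge\Phi(V_{\rm mar})$. For every $v\in[0,1]$ there are such problems with $(V_{\rm mar},V)$ arbitrarily close to $(v,\Phi(v))$.*

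*Proof.* The slope of $\Phi$ on $[v_{n-1},v_n]$ is $\gamma_n=\sigma[n]/\kappa^n$. It increases with $n$, and by (1) it is less than one for $n\le N$. Also

$$
\alpha H_{\gamma_n}=\alpha\sum_{j\ge1}\kappa^j(\gamma_n-\gamma_j)_+=\gamma_nv_n-c_n .
$$

Proposition 4.1 therefore gives $V\ge c_n+\gamma_n(V_{\rm mar}-v_n)$. With $\gamma=1$ it gives $V\ge c_N+V_{\rm mar}-v_N$. These are all the linear pieces of $\Phi$.

Now let $v=(1-t)v_{n-1}+tv_n$ with $t\in(0,1]$ and $n\le N$. Apply (2) with $P_j=\alpha((1-t)[j-1]+t[j])$ for $1\le j\le n$. Then $V\le\Phi(v)$, and $V_{\rm mar}\to v$ as $M\to\infty$. The first part forces $V\to\Phi(v)$.

For $v>v_N$, start from the ladder for $v_N$ and give every state outside $F_N$ a loss $\ell\in[0,1]$ under all actions. Both values rise by $\ell(1-v_N)$. For $v=0$, take the zero loss. ■

**COROLLARY 4.1 (SQUARE-ROOT LAW)** *If $s>0$, then $V_{\rm mar}\le\sqrt{2V/s}$.*

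*Proof.* On the $n$th piece, $\Phi'(v)\ge\sigma n\ge sv$ because $v\le v_n\le\alpha n$. On the last piece, $\Phi'(v)=1\ge sv$. Hence $\Phi(v)\ge sv^2/2$. ■

**REMARK 1 (HOW TO HEDGE)** The rule $q'$ is explicit. The decision maker solves her problem as though coverage were conditional and records the shadow prices. She then mixes her choice at each feature with one common default, using a weight on the default that increases with the feature's price. The rule does not depend on the marginal level actually attained. With $\gamma=1$, marginal coverage at any level $1-\alpha'$ holds its loss to $V+(\alpha'/\alpha)\Gamma$.

### 4.1 A Numerical Example

Let $\alpha=0.1$ and $\kappa=1$. Take a ladder with ten rungs of mass $0.1$ and with $M$ large.

Under marginal coverage, Nature spends the whole allowance on the bottom rung and pairs its features with the states of the top rung. This frees the states of rung 1. They can be paired with the features of rung 2 at no cost in coverage, which frees the states of rung 2, and so on. In the end no feature says anything about the second coordinate of the state. The minimax loss is nearly $0.9$.

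Under conditional coverage, each rung adds only $0.01$ to the mass that has been freed. The guess $a=f$ then errs on mass at most $0.01j$ among the states of rung $j$. Its loss is at most $0.01(1+\dots+9)=0.45$.

The gap is five times the bound of Proposition 3.1. Knowledge of the state marginal and conditional coverage are thus complements: the first can greatly raise the value of the second.

## 5 Groups Chosen for the Decision Problem

Suppose the decision maker may name a partition of $F$ into at most $k$ groups and obtain coverage within each. Let $\Gamma_k(\alpha,\kappa)$ be the supremum, over problems with ceiling $\kappa$, of $\min_{\mathcal G}V_{\mathcal G}-V$, where the minimum is over such partitions. Thus $\Gamma_k\le\Gamma_1=\Gamma$.

**THEOREM 5.1**

*(i) If $s>0$ and $k\ge2$, then*

$$
\Gamma_k(\alpha,\kappa)\le\frac{2+\alpha}{s(k-1)} .
$$

*(ii) The constant is asymptotically sharp. For fixed $s\in(0,1]$ and $\kappa=1-\alpha+s\alpha$,*

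$$
\lim_{k\to\infty}\liminf_{\alpha\to0}\,k\Gamma_k=\lim_{k\to\infty}\limsup_{\alpha\to0}\,k\Gamma_k=\frac2s .
$$

*(iii) If $s=0$, then $\Gamma_k=\Gamma=1-\alpha$ for every $k$.*

The proof is in Appendix C. The groups in (i) are intervals of a single score computed from the shadow prices. The decision maker need not change her rule, since the proof bounds the loss of the rule that is optimal under conditional coverage. The lower bounds apply to arbitrary partitions.

Overlapping groups do exponentially better.

**COROLLARY 5.1 (OVERLAPPING GROUPS)** *If $s>0$, every problem has a collection $\mathcal G$ of at most $k$ groups with*

$$
V_{\mathcal G}-V\le\frac{k+3}{s(2^k-1)} .
$$

This is also proved in Appendix C. Coverage on $k$ groups is implied by coverage on the at most $2^k$ cells that they generate, so the worst-case gap is at least $\Gamma_{2^k}$. For fixed $s>0$, it follows that $(1+o(1))\log_2(1/\epsilon)$ overlapping groups are necessary and sufficient to bring the gap below $\epsilon$ for all $\alpha$ and all problems.

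**REMARK 2** Part (iii) gives the analyst a reason to report $\kappa$ even when the rationalizability test is passed. A claim made exactly at the ceiling is coherent, but its usefulness can rest on arbitrarily many separate coverage statements.

## 6 Groups Chosen without the Loss

Erol and Vohra object to statistical reports that are tailored to one user's loss. Suppose, then, that the analyst selects the groups knowing $\pi$, $p$ and the sets, but not $L$.

**THEOREM 6.1** *Fix $\alpha$, $\kappa\in[1-\alpha,1]$, $k$ and $\epsilon>0$. There is a report with ceiling $\kappa$ such that, for every partition $\mathcal G$ into at most $k$ groups, some loss gives $V_{\mathcal G}-V\ge\Gamma(\alpha,\kappa)-\epsilon$.*

*Note:* By Theorem 4.1, this is as bad as having no groups. Passing to cells gives the same conclusion for any fixed number of overlapping groups.

*Proof.* If $\sigma=0$, this follows from Theorem 5.1(iii). Let $\sigma>0$. We take a product of many ladders and show that any partition is nearly unrelated to one of them.

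*The base problem.* Choose a ladder, with values $V^0$ and $V^0_{\rm mar}$, such that $V_{\rm mar}^0-V^0\ge\Gamma-\epsilon/2$. By the minimax theorem, some $x\in\mathcal X_{\rm mar}$ forces a loss of at least $V^0_{\rm mar}$ on every rule. Define $x^0\in\Pi$ by $x^0(f,f)=\kappa p_f$ and $x^0(0,f)=(1-\kappa)p_f$.

Put $\xi=\min\{\epsilon,1\}/4$, $\eta=\xi\sigma/2$ and $\bar x=(1-\xi)x+\xi x^0$. Then $\bar x$ forces a loss of at least $V^0_{\rm mar}-\xi$. Let $\tau(f)\in[0,1]$ be its miscoverage probability given $f$. The mean $\bar\tau$ of $\tau$ is at most $\alpha-2\eta$.

*The product.* Put $\delta=\eta\min_fp_f/k$ and choose $d>k\eta^{-2}\delta^{-k}$. The new report has features $\mathbf f\in F^d$ with the product distribution $\mathbf p$. Its states are $F^d\cup\{0\}$, with mass $\kappa\mathbf p$ on $F^d$ and $1-\kappa$ on $0$. Its sets are $C_{\mathbf f}=\prod_\nu C_{f_\nu}$. As for a ladder, the ceiling is $\kappa$.

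For each coordinate $\nu$, let $L_\nu(\mathbf i,a)=L(i_\nu,a)$, where every coordinate of state $0$ is read as $0$. Projection on coordinate $\nu$ preserves the marginals and conditional coverage. Hence $V\le V^0$ under each $L_\nu$.

*Choice of coordinate.* Fix $\mathcal G$. For some $t\in\{0,\dots,k\}$, no group has mass in $(\delta^{t+1},\delta^t]$. Call a group *large* if its mass exceeds $\delta^t$, and *small* otherwise.

The functions $\tau(f_\nu)-\bar\tau$ are orthogonal in $L^2(\mathbf p)$ and have norm at most one. By Bessel's inequality, for each large $G$ there are at most $\eta^{-2}\mathbf p(G)^{-1}\le\eta^{-2}\delta^{-k}$ coordinates at which the mean of $\tau(f_\nu)$ on $G$ exceeds $\bar\tau+\eta$. So we can fix $\nu$ such that this mean is at most $\alpha-\eta$ on every large group.

*Nature's distribution.* A *line* is a set of features obtained by fixing every coordinate except $\nu$. The lines that meet a small group have total mass at most $k\delta^{t+1}/\min_fp_f=\eta\delta^t$.

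Draw a line according to its mass. Then draw $(i_\nu,f_\nu)$ from $x^0$ if the line meets a small group, and from $\bar x$ otherwise. If $i_\nu=0$, the state is $0$. If not, its other coordinates equal those of the feature. This distribution has the required marginals.

Each small group has miscoverage rate $1-\kappa\le\alpha$. Each large group has miscoverage at most $(\alpha-\eta)\mathbf p(G)+\eta\delta^t\le\alpha\mathbf p(G)$. So the distribution lies in $\mathcal X_{\mathcal G}$.

On each line that uses $\bar x$, any rule restricts to a rule for the base problem. Under $L_\nu$, therefore,

$$
V_{\mathcal G}\ge V^0_{\rm mar}-\xi-\eta\ge V^0+\Gamma-\epsilon\ge V+\Gamma-\epsilon . \qquad ■
$$

## 7 Conclusion

For a decision maker who knows the marginals, the location of miscoverage can matter far more than its total amount. The credibility ceiling determines exactly how much it can matter. The ceiling also determines whether a few group guarantees can substitute for conditional coverage. They can when the claimed level leaves room below the ceiling and the groups are chosen with the loss in view.

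These are worst-case results with population marginals, and the extremal problems have many states and actions. We have not determined $\Gamma_k$ exactly for fixed $k\ge2$ and $s>0$, nor the largest gap for a given number of states.

## References

N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92(2):318–342, 2000.

I. Andrews and J. Chen. Certified decisions, 2025. arXiv:2502.17830.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 10(2):455–482, 2021.

A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *Journal of the ACM*, 66(5), 2019.

S. Erol and R. Vohra. Coverage guarantees as ambiguity sets: Coherent decision making under statistical uncertainty. Working paper, August 2026.

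I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 2025. arXiv:2305.12616.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. In *International Conference on Learning Representations*, 2023.

S. Kiyani, G. Pappas, A. Roth, and H. Hassani. Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents, 2025a. arXiv:2502.02561.

S. Kiyani, H. Hassani, G. Pappas, and A. Roth. Robust decision making with partially calibrated forecasts, 2025b. arXiv:2510.23471.

J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society, Series B*, 76(1):71–96, 2014.

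R. Motwani. Average-case analysis of algorithms for matchings and related problems. *Journal of the ACM*, 41(6):1329–1356, 1994.

P. F. Panter and W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE*, 39(1):44–48, 1951.

R. J. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality, 2026. arXiv:2608.27310.

V. Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, pages 475–490, 2012.

T. Wang and E. Dobriban. Optimal decision-making based on prediction sets, 2026. arXiv:2602.00989.

S. Zhao, M. P. Kim, R. Sahoo, T. Ma, and S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. In *Advances in Neural Information Processing Systems*, 2021.

## A Shadow Prices and the Proof of Proposition 4.1

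Call $(u,z,b)\in\mathbb R^S\times\mathbb R^F\times\mathbb R^F$ a *price system* for a payoff $g:S\times F\to[0,1]$ if

$$
z_f-u_i\le g(i,f)\quad(i\in C_f),\qquad b_f-u_i\le g(i,f)\quad(i\in S). \tag{3}
$$

Use the first inequality on covered pairs and the second on the others. For every $x\in\Pi$ this gives

$$
\sum_{i,f}g(i,f)x(i,f)\ge p\cdot z-\pi\cdot u-\sum_fm_f(z_f-b_f). \tag{4}
$$

From now on, $q$ is a rule attaining $V$, and $g(i,f)=1-\sum_aq_{fa}L(i,a)$ is its payoff. Functions are applied to vectors coordinate by coordinate.

**Lemma A.1** *There is a price system for $g$ with $u\ge0$, $0\le b_f\le\min\{z_f,1\}$ and*

$$
1-V=p\cdot z-\pi\cdot u-\alpha\,p\cdot(z-b). \tag{5}
$$

*It satisfies*

$$
\pi\{i:u_i>t\}\ge\kappa\,p\{f:z_f>t+1\}\qquad(t\ge0). \tag{6}
$$

*Proof.* The minimum of $\sum gx$ over $\mathcal X$ is $1-V$. Take optimal dual multipliers $z_f$ and $-u_i$ for the marginal constraints, and $z_f-b_f\ge0$ for the coverage constraints. Linear programming duality gives (3) and (5).

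Add a common constant to $u$, $z$ and $b$ so that $\min_iu_i=0$. Then $b_f\le1$ by (3). Replace $z$ and $b$ by their positive parts. This preserves $b\le z$, and it preserves (3) because $u,g\ge0$. It cannot lower the right side of (5), and by (4) it cannot raise it.

Finally, if $z_f>t+1$, then (3) gives $u_i>t$ for all $i\in C_f$. So (6) follows from the definition of $\kappa$. ■

*Proof of Proposition 4.1.* We compress the prices into a bounded range, modify the rule so that the compressed prices are valid for it, and apply (4).

*The compression.* Put $w_j=(\gamma\kappa^j-\sigma[j])_+$ for $j\ge0$, and write $H=H_\gamma=\sum_{j\ge1}w_j$. This sum is finite, because $\sigma>0$ or $\kappa<1$. We have $w_0=\gamma$ and

$$
w_j=(\kappa w_{j-1}-\sigma)_+,\qquad 0\le w_{j-1}-w_j\le1-\kappa+\sigma=\alpha . \tag{7}
$$

Let $f^*$ maximize $b_f$, and put $b^*=b_{f^*}\in[0,1]$. Define $\varphi(t)=\gamma t$ for all real $t\le b^*$, and continue $\varphi$ with slope $w_j$ on $[b^*+j-1,b^*+j]$. The function $\varphi$ is concave and non-decreasing, with supremum $\gamma b^*+H$.

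*The rule.* Put

$$
\theta_f=\frac{\varphi(z_f)-\varphi(z_f-1)}{\gamma}\in[0,1],\qquad q'_f=\theta_fq_f+(1-\theta_f)q_{f^*},\qquad b'_f=\theta_fb_f+(1-\theta_f)b^*.
$$

Let $g'$ be the payoff of $q'$. We claim that $(\varphi(u),\varphi(z),\gamma b')$ is a price system for $\gamma g'$. If $i\in C_f$, monotonicity and concavity give

$$
\varphi(z_f)-\varphi(u_i)\le\varphi(z_f)-\varphi(z_f-g(i,f))\le\gamma\theta_f\,g(i,f)\le\gamma g'(i,f).
$$

For any $i$, the second part of (3) at $f$ and at $f^*$ gives $b'_f-u_i\le g'(i,f)$. If $u_i\le b^*$, multiplying by $\gamma$ yields $\gamma b'_f-\varphi(u_i)\le\gamma g'(i,f)$. If $u_i>b^*$, the left side of that inequality is non-positive. This proves the claim.

*The price of miscoverage.* Put $\delta_f=\min\{z_f,b^*\}-b_f\in[0,1]$. We show that

$$
\varphi(z_f)-\gamma b'_f\le H+\alpha\delta_f . \tag{8}
$$

If $z_f\le b^*$, then $\theta_f=1$ and the left side is $\gamma\delta_f$. This is at most $(\gamma-\alpha)_++\alpha\delta_f$, and $(\gamma-\alpha)_+\le w_1\le H$ by (7).

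Now let $z_f>b^*$. By (7), the slope of $\varphi$ falls by at most $\alpha$ over a unit distance. Hence

$$
\gamma b^*+H-\varphi(z_f)\ge\varphi(z_f+1)-\varphi(z_f)\ge(\gamma\theta_f-\alpha)_+ .
$$

Since $b^*-b'_f=\theta_f\delta_f$, the left side of (8) is at most $H-(\gamma\theta_f-\alpha)_++\gamma\theta_f\delta_f$. Because $\delta_f\in[0,1]$, this is at most $H+\alpha\delta_f$.

*The comparison.* Apply (4) to the new price system. Using (8) and $m_f\le p_f$,

$$
\gamma(1-W(x,q'))\ge p\cdot\varphi(z)-\pi\cdot\varphi(u)-Hm(F)-\alpha\,p\cdot\delta . \tag{9}
$$

Let $\chi(t)=t-\varphi(t)$, which is non-decreasing with $\chi(0)=0$. Integrating (6) against $\chi'$ gives $\pi\cdot\chi(u)\ge\kappa\,p\cdot\chi((z-1)_+)$. Subtract (9) from (5), noting that $z_f-b_f=\delta_f+(z_f-b^*)_+$. The result is

$$
1-V-\gamma(1-W(x,q'))\le p\cdot Q(z)+Hm(F),
$$

where

$$
Q(t)=\chi(t)-\kappa\chi((t-1)_+)-\alpha(t-b^*)_+ .
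$$

It remains to show that $Q\le1-\gamma$ on $[0,\infty)$. We have $Q(0)=0$. The slope of $Q$ is $1-\gamma$ on $(0,b^*)$, and it is $1-w_1-\alpha\le1-\gamma$ on $(b^*,1)$. For $t>1$ in $(b^*+j-1,b^*+j)$, the slope is

$$
1-w_j-\kappa(1-w_{j-1})-\alpha=\kappa w_{j-1}-\sigma-w_j\le0
$$

by (7). So $Q\le1-\gamma$, and the proposition follows. ■

## B Proof of Proposition 4.2

*Upper bound on $V$.* Use the rule $a=f$, and let $x\in\mathcal X$. The features in $F_j$ have covered mass at least $(1-\alpha)P_j$. At most $\kappa P_{j-1}$ of it comes from states in $F_{j-1}$. The rest lies on the diagonal pairs $(f,f)$ of rung $j$. The loss incurred in states of rung $j$ is therefore at most

$$
\kappa\beta_j-\bigl((1-\alpha)P_j-\kappa P_{j-1}\bigr)=\sigma P_j .
$$

*Lower bound on $V_{\mathcal G}$.* Give each feature an allowance $\mu_f\in[0,p_f]$ as follows. In each group $G$, distribute $\alpha p(G)$ from the bottom rung upward. Set $\mu_f=p_f$ while the budget lasts, and divide what remains in proportion to $p_f$ on the rung where it runs out. Then

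$$
\mu(G\cap F_j)=\min\{p(G\cap F_j),\alpha p(G)\}=\alpha p(G\cap F_j)+E_{Gj},
$$

with $E_{G0}=0$. The ratio $\mu_f/p_f$ is constant on the part of $G$ in rung $j$. So the sum of $(\alpha p_f-\mu_f)_+$ over that part is $(E_{G,j-1}-E_{Gj})_+$. Adding over groups,

$$
\sum_{f\text{ on rung }j}(\alpha p_f-\mu_f)_+\le E_{j-1}. \tag{10}
$$

We now assign mass $p_f-\mu_f$ from $C_f$ to each $f$, one rung at a time. Let $d_j$ be the total required on rung $j$. Once rungs $1,\dots,j$ have been served, the unassigned mass of the states in $F_j$ is

$$
Y_j=\kappa P_j-(P_j-\mu(F_j))=\sigma P_j+E_j .
$$

The diagonal pair $(f,f)$ can supply

$$
\min\{\kappa p_f,\ p_f-\mu_f\}\ge p_f-\mu_f-(\alpha p_f-\mu_f)_+ .
$$

By (10), the diagonal of rung $j$ can supply at least $d_j-E_{j-1}\ge d_j-Y_{j-1}$. Place exactly $(d_j-Y_{j-1})_+=(\kappa\beta_j-Y_j)_+$ on it. The remaining requirement is at most $Y_{j-1}$. Meet it from the states in $F_{j-1}$, with every feature drawing on them in proportion to their unassigned masses.

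After the last rung, state mass $\alpha=\mu(F)$ remains. Pair it independently with the allowances. The result is a distribution $x\in\Pi$ with $m_f\le\mu_f$, so $x\in\mathcal X_{\mathcal G}$.

This $x$ is the sum of the diagonal assignments and at most $n+1$ non-negative matrices of rank one. Each of those matrices has row sums at most $1/M$ at the states in $F$. Within such a matrix the state is independent of the feature, so any rule guesses correctly on mass at most $1/M$. Every rule therefore loses at least

$$
\kappa P_n-\sum_{j=1}^n(\kappa\beta_j-Y_j)_+-\frac{n+1}M=\sum_{j=1}^n\min\{\kappa\beta_j,Y_j\}-\frac{n+1}M . \qquad ■
$$

## C Proofs of Theorem 5.1 and Corollary 5.1

### Deleting price levels

Take $q$ and $(u,z,b)$ from Lemma A.1, and define

$$
R(t)=p\{f:z_f>t\},\qquad I(t)=(1-\alpha)R(t)-\pi\{i:u_i>t\}.
$$

Let $D\subseteq[1,\infty)$ be a finite union of intervals. In this appendix, $\varphi(t)$ denotes the length of $[0,t]\setminus D$. It is non-decreasing, 1-Lipschitz and equal to the identity on $[0,1]$. Hence $(\varphi(u),\varphi(z),b)$ is a price system for $g$.

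Put $\lambda_f=\varphi(z_f)-b_f\ge0$. By (4) and (5), for every $x\in\Pi$,

$$
W(x,q)\le V+\int_DI(t)\,dt+\sum_f\lambda_f(m_f-\alpha p_f). \tag{11}
$$

Taking $x\in\mathcal X$ with $W(x,q)=V$ shows that $\int_DI\ge0$ for every $D$. Since $I$ is a right-continuous step function, this and (6) give

$$
I(t)\ge0,\qquad I(t)+\sigma R(t)\le\kappa\bigl(R(t)-R(t+1)\bigr)\qquad(t\ge1). \tag{12}
$$

In particular, for $t\ge1$, $I(t)=0$ wherever $R(t)=0$.

### Proof of part (i)

Put $h=1/(k-1)$ and $e(r)=h\sqrt r+h^2/3$. Choose

$$
D=\{t\ge1:I(t)\le\alpha e(R(t))\}.
$$

This set contains all large $t$, so $\varphi$ has a finite supremum $\bar\varphi$. For $y\ge0$ let $T_y=\{f:\lambda_f>y\}$.

Draw $U$ uniformly from $[0,1)$. Form the grid $r_l=((l-1+U)h)^2$ for $l=1,\dots,k-1$, together with $r_k=1$. For $r\in[0,1]$ let $r^\uparrow$ be the least grid point that is at least $r$. Then $\sqrt{r^\uparrow}$ has the law of $\min\{1,\sqrt r+Uh\}$, so

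$$
\mathbb E[r^\uparrow-r]\le\min\{h,e(r)\}. \tag{13}
$$

For $l<k$ let $B_l$ be the largest of the nested sets $T_y$ with mass at most $r_l$. Put $B_0=\emptyset$ and $B_k=F$. The groups are the non-empty sets $B_l\setminus B_{l-1}$.

Let $x\in\mathcal X_{\mathcal G}$. If $p(T_y)\le r_l$, then $T_y\subseteq B_l$, and $B_l$ is a union of groups. Thus $m(T_y)\le\alpha\,p(T_y)^\uparrow$, and

$$
\sum_f\lambda_f(m_f-\alpha p_f)=\int_0^{\bar\varphi}\bigl(m(T_y)-\alpha p(T_y)\bigr)dy\le\alpha\int_0^{\bar\varphi}\bigl(p(T_y)^\uparrow-p(T_y)\bigr)dy .
$$

The right side does not depend on $x$. Take its expectation over $U$ and substitute $y=\varphi(t)$. Since $\lambda_f\le\varphi(z_f)$, we have $p(T_{\varphi(t)})\le R(t)$. In (13) use the bound $h$ for $t<1$, and the bound $e$ for $t\ge1$. By (11) and the choice of $D$, some value of $U$ gives

$$
V_{\mathcal G}-V\le\alpha h+\int_1^\infty\min\{I,\alpha e(R)\}\,dt .
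$$

The integrand vanishes where $R=0$. Elsewhere, bound the minimum by the average with weights proportional to $e(R)$ and $R$. Then use $e(r)/(e(r)+r)\le h/\sqrt r$, $\sigma\le\alpha$ and (12):

$$
\min\{I,\alpha e(R)\}\le\frac{e(R)}{e(R)+R}(I+\alpha R)\le\frac hs\,\frac{I+\sigma R}{\sqrt R}\le\frac{2h}s\Bigl(\sqrt{R(t)}-\sqrt{R(t+1)}\Bigr).
$$

The last expression integrates to $(2h/s)\int_1^2\sqrt R\le2h/s$. Hence $V_{\mathcal G}-V\le\alpha h+2h/s\le(2+\alpha)h/s$. ■

### Proof of Corollary 5.1

Put $n=\lceil k/\sigma\rceil$ and $D=[n+1,\infty)$. By (12), $R(t+1)\le(1-\sigma/\kappa)R(t)$ for $t\ge1$, and

$$
\int_DI\le R(n+1)\le \exp(-\sigma n)\le \exp(-k).
$$

Each $\lambda_f$ lies in $[0,n+1]$. Round it up to a multiple $\hat\lambda_f$ of $h=(n+1)/(2^k-1)$. Let the $l$th group consist of the features at which the $l$th binary digit of $\hat\lambda_f/h$ is one.

The vector $\hat\lambda$ is a non-negative combination of the group indicators. For $x\in\mathcal X_{\mathcal G}$ it follows that $\sum_f\lambda_fm_f\le\sum_f\hat\lambda_fm_f\le\alpha\,p\cdot\hat\lambda$. So the last term of (11) is at most $\alpha h\le(k/s+2)/(2^k-1)$. Adding $\exp(-k)$ gives the stated bound. ■

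### Proof of part (ii)

The upper limit follows from (i). For the lower limit, Proposition 4.2 gives, for any ladder and any partition,

$$
V_{\mathcal G}-V\ge\Delta-\frac{n+1}M,\qquad\Delta=\sum_{j=1}^n\min\{\kappa\beta_j-\sigma P_j,\ E_j\}. \tag{14}
$$

It suffices to bound $\Delta$ from below, uniformly in $M$ and in the partition.

Fix $\epsilon\in(0,1)$ and $K>0$, and let $\alpha$ be small. Put

$$
\zeta=\frac{\sigma}{(1-\epsilon)\kappa},\qquad n=\lceil K/\zeta\rceil,\qquad P_j=(1-\zeta)^{n+1-j}\quad(1\le j\le n+1).
$$

For $j\ge2$ the masses $\beta_j=\zeta P_j$ increase, and $\kappa\beta_j-\sigma P_j=\epsilon\kappa\beta_j$. The term $j=1$ of $\Delta$ is non-negative, and we discard it. In the rest of this proof, rung indices run over $2,\dots,n$.

Let $J=\{j:E_j<\epsilon\kappa\beta_j\}$ and $B=\sum_{j\notin J}\beta_j$. Then

$$
\Delta\ge\epsilon\kappa B+\sum_{j\in J}E_j .
$$

If $B\ge2/(\epsilon\kappa sk)$, then $k\Delta\ge2/s$. Assume the contrary.

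Call $(G,j)$ *good* if $j\in J$ and $p(G\cap F_j)\ge\alpha p(G)$. For a good pair, let $t_{Gj}$ be the fraction of rung $j$ that belongs to $G$. For other pairs put $t_{Gj}=0$. A good pair satisfies

$$
E_{Gj}=\alpha p(G\setminus F_j)\ge\alpha\sum_{j'>j}t_{Gj'}\beta_{j'}\ge\alpha\sum_{j'>j}t_{Gj}t_{Gj'}\sqrt{\beta_j\beta_{j'}} .
$$

Put $Z=\sum_{G,j}t_{Gj}\sqrt{\beta_j}$. Sum the last display over good pairs and apply the Cauchy–Schwarz inequality across the at most $k$ groups:

$$
\Delta\ge\frac\alpha2\Bigl[\sum_G\Bigl(\sum_jt_{Gj}\sqrt{\beta_j}\Bigr)^2-\sum_{G,j}t_{Gj}^2\beta_j\Bigr]\ge\frac\alpha2\Bigl(\frac{Z^2}k-1\Bigr).
$$

The pairs that are not good carry mass at most $B+\alpha$. That is, $\sum_j(1-\sum_Gt_{Gj})\beta_j\le B+\alpha$. A second use of Cauchy–Schwarz gives

$$
Z\ge\sum_j\sqrt{\beta_j}-\sqrt{n(B+\alpha)} .
$$

As $\alpha\to0$ we have $\kappa\to1$, $\alpha/\zeta\to(1-\epsilon)/s$, $\zeta n\to K$ and $\sqrt\zeta\sum_j\sqrt{\beta_j}\to2-2\exp(-K/2)$. Combining the two cases,

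$$
\liminf_{\alpha\to0}k\Gamma_k\ge\min\left\{\frac2s,\ \frac{1-\epsilon}{2s}\left(2-2\exp(-K/2)-\sqrt{\frac{2K}{\epsilon sk}}\right)_+^2\right\}.
$$

Let $k\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. ■

### Proof of part (iii)

Here $\sigma=0$ and $\kappa=1-\alpha$. Theorem 4.1 gives $\Gamma_k\le1-\alpha$. For the reverse inequality, take a ladder in which every rung has mass $\beta=1/(n+1)$.

Call a rung $j\le n$ *deficient* if $E_j<(1-\alpha)\beta$. We have

$$
E_{Gj}\ge\alpha(1-\alpha)\min\{p(G\cap F_j),\ p(G\setminus F_j)\}.
$$

So at a deficient rung, every group satisfies $p(G\cap F_j)<\beta/\alpha$ or $p(G\setminus F_j)<\beta/\alpha$. A group has mass at most $\beta/\alpha$ on the rungs where the first inequality holds. It has mass at most $\beta/\alpha+\beta$ on the rungs where the second holds. The deficient rungs therefore have total mass at most $3k\beta/\alpha$.

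Every other rung $j\le n$ contributes $(1-\alpha)\beta$ to $\Delta$ in (14). Hence

$$
\Delta\ge(1-\alpha)\Bigl(1-\beta-\frac{3k\beta}\alpha\Bigr).
$$

Let $M\to\infty$ and then $n\to\infty$. ■
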